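# Randomized cross decomposition solves Lipschitz convex programs to fixed accuracy with a sublinear number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that combining Benders subproblems with Lagrangian subproblems lowers the worst-case number of subproblem solves by a power of the dimension. We consider convex programs with complete recourse, $n$ bounded complicating variables, $n$ complicating constraints with bounded multipliers, and a Lipschitz Lagrangian. The accuracy is a fixed small fraction of the Lipschitz scale, and the data are accessed only through exactly solved subproblems.

When sizes and Lipschitz constants are measured in maximum norms, every method that uses one kind of subproblem needs $\Omega(n)$ solves. So does every deterministic method that uses both classical subproblems. We give a randomized method, with no master problem, that needs $\tilde O(n^{1/2})$ solves. A separable quadratic term in the Lagrangian subproblem reduces this to $\tilde O(n^{1/3})$, and the exponent is optimal among methods with separable convex terms and bounded trial points. With quadratic terms in both subproblems, $\tilde O(n^{5/6})$ solves suffice for every pair of norms.

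The iteration bounds for maximum norms extend to multiscenario problems with no dependence on the number of scenarios. The basic method also accepts a nonconvex set of complicating variables. Its expected Lagrangian bound is then at least the convex hull bound minus the tolerance.

## 1 Introduction

A large optimization problem can be decomposed in two classical ways. Benders decomposition [3, 10] fixes the complicating variables, and Lagrangian decomposition prices the complicating constraints. Each subproblem produces the input that the other needs: a Benders subproblem yields multipliers, and a Lagrangian subproblem yields values of the complicating variables.

Van Roy's *cross decomposition* [22] uses this observation to replace master problems by subproblems. Holmberg studied its convergence [13] and developed *mean value cross decomposition* [14], which averages past solutions and has no master problem. Later work includes a variant for stochastic programs [17] and an alternative based on accuracy certificates [6]. Ogbe and Li [21] brought the idea to multiscenario nonconvex mixed-integer nonlinear programs. They proved finite convergence of their *joint decomposition* method and reported computational gains.

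These methods rest on the expectation that two kinds of subproblems are worth more than either kind alone. Convergence theorems do not establish this, since a gain over one implementation of Benders decomposition might also be obtained with a better master problem. To our knowledge, no cross decomposition method has been shown to beat every method that uses one kind of subproblem, in the worst case over general Lipschitz problems.

The goal of this paper is to prove such a result. The table summarizes the bounds for convex problems satisfying Assumptions 1 and 2 below, with $n$ complicating variables, $n$ complicating constraints and a fixed relative accuracy $\epsilon<1/12$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

| Subproblems available | Norms | Number of solves | Theorem |
|---|---|---|---|
| Benders only, or Lagrangian only; randomized | maximum | $\Omega(n)$ | 4 |
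| Both, classical; deterministic | maximum | $\Omega(n)$ | 5 |
| Both, classical; randomized | maximum | $\tilde O(n^{1/2})$ | 1 |
| Both, with separable convex terms and bounded trial points; randomized | maximum | $\tilde\Theta(n^{1/3})$ | 2, 6 |
| Both, with quadratic terms; randomized | arbitrary | $\tilde O(n^{5/6})$ | 3 |

The first row is essentially the classical lower bound for convex minimization on a cube [19, 4]. We include a short proof in our model. The other rows are the contribution.

Two lines of work are closest to ours. Hazan and Koren [12] showed that best-response oracles give a square-root saving for matrix games. Their bound is in terms of the number of pure strategies, which is $2^n$ for a cube. In parallel convex optimization, about $n^{1/3}$ rounds of subgradient queries are necessary [18] and sufficient [5] on a cube, but the total number of queries remains $\Omega(n)$. Our result shows that one proximal Lagrangian subproblem and a few Benders subproblems can do the work of a whole round.

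We borrow several tools. Random smoothing was combined with acceleration in [7] and with conditional gradients in [16]. The accelerated averaging scheme is of the type in [2]. Approximating a mean in the maximum norm by a small sample is the idea of [1]. Section 4.2 uses recursive difference estimates as in [20, 8], and it corrects an estimate along the directions that expose its error, in the spirit of [11]. The hidden random blocks in Section 5.3 follow [18].

Section 2 defines the problem and the cost of a method. Section 3 presents the basic method, and Section 4 its enhancements. Section 5 proves the lower bounds through three families of linear programs. Section 6 discusses what remains open.

## 2 Problem formulation and classical decomposition methods

Consider

$$
\begin{aligned}
P^*=\min_{x,y}\quad & c^Tx+d^Ty+\max_{\pi\in\Pi}\pi^T(Cx+Hy-e)\\
\text{s.t.}\quad & Ax+By\le a,\qquad x\in X,\qquad y\in Y .
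\end{aligned}\tag{P}
$$

Here $y\in\mathbb R^n$ contains the complicating variables, and $X$ is polyhedral or compact and convex. The $m$ complicating constraints $Cx+Hy=e$ have multipliers restricted to $\Pi$. When $\Pi$ is a box around the origin, this is the usual softening of those constraints by linear penalties. Define

$$
L(y,\pi)=\min\{c^Tx+d^Ty+\pi^T(Cx+Hy-e):\ Ax+By\le a,\ x\in X\}.
$$

The analysis uses only the following properties.

**Assumption 1.** The sets $Y\subset\mathbb R^n$ and $\Pi\subset\mathbb R^m$ are nonempty and compact, and $\Pi$ is convex. Each lies in the unit ball of a given norm on its space.

Both norms are written $\|\cdot\|$, and their duals $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$.

**Assumption 2.**

(a) For $\pi\in\Pi$, the function $L(\cdot,\pi)$ is finite, convex and 1-Lipschitz on $(\mathbb R^n,\|\cdot\|)$. For $y\in\mathbb R^n$, the function $L(y,\cdot)$ is concave and continuous on $\Pi$.

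(b) For $y\in Y$ and $\pi\in\Pi$, the function $L(y,\cdot)$ has a supergradient $h$ at $\pi$ with $\|h\|_*\le1$.

Finiteness in (a) is complete recourse, which can be arranged by softening $Ax+By\le a$. The constants 1 are obtained by scaling the objective, so every tolerance $\epsilon\in(0,1]$ below is relative to that scale. We speak of *box geometry* when both norms are maximum norms. The set $Y$ is assumed convex only where this is stated.

### 2.1 The Benders and Lagrangian subproblems

Fixing $y$ in (P), and exchanging minimum and maximum, gives the Benders subproblem

$$
P(y)=\max_{\pi\in\Pi}L(y,\pi).\tag{BP}
$$

It reports its value, a maximizer $\pi(y)$, and a subgradient of $L(\cdot,\pi(y))$ at $y$. The subgradient is the slope of the Benders cut.

Fixing $\pi\in\Pi$ gives the Lagrangian subproblem

$$
D(\pi)=\min_{z\in Y}L(z,\pi).\tag{LS}
$$

It reports its value, a minimizer $z$, and a supergradient $h$ as in Assumption 2(b). In (P), the residual of the complicating constraints provides the supergradient. Weak duality gives $D(\pi)\le P^*\le P(y)$ for $y\in Y$.

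We call these two subproblems *classical*. A *regularized* subproblem has a convex function of $z$ added in (LS), or a convex function of $\pi$ subtracted in (BP). The method chooses this function, and the same three items are reported. Subproblems are solved exactly. Ties are broken by a fixed measurable rule that the method does not control.

### 2.2 The cost of a decomposition method

A method knows $Y$, $\Pi$ and the norms. It learns about $L$ only from subproblem reports, and its cost is the number of subproblems solved. All other computation is free, including any master problem built from the reported cuts.

A method *$\epsilon$-solves* a class if, for every instance and tie-breaking rule, it outputs a number within $\epsilon$ of $P^*$ with probability at least $2/3$. The lower bounds apply to this task. For convex $Y$, our algorithms do more: they produce $\bar y\in Y$ and $\bar\pi\in\Pi$ with a small expected gap $P(\bar y)-D(\bar\pi)$. Two further subproblems evaluate this gap, so a successful run is certified.

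## 3 The randomized cross decomposition method

### 3.1 How the two subproblems reinforce each other

In box geometry, a Benders cut may involve only one of the $n$ variables. The mean of the cuts at random points near $y$ is much more informative, but estimating it can take order $n$ samples.

The mean of the *multipliers* is easier to estimate. It is needed only in the maximum norm, so $O(\epsilon^{-2}\log(2m))$ samples suffice. We show that the Lagrangian at the mean multiplier dominates the mean cut, up to a small error. One Lagrangian subproblem can therefore act on a cut that the method never computes.

Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Choose $w\ge\mathbb E\|G\|$, and let $R>0$ bound the Euclidean diameter of $Y$. In box geometry we take

$$
w=\sqrt{2\ln(2n)},\qquad R=2\sqrt n .
$$

For $\sigma>0$ define

$$
\tilde P(y)=\mathbb E\,P(y+\sigma G),\qquad \pi^\circ(y)=\mathbb E\,\pi(y+\sigma G)\in\Pi .
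$$

The function $P$ is convex and 1-Lipschitz. Hence $\tilde P$ is convex and smooth, and $\nabla\tilde P(y)=\mathbb E\nabla P(y+\sigma G)$. Jensen's inequality gives $P\le\tilde P$.

**Proposition 1.** For all $y,v\in\mathbb R^n$,

$$
\tilde P(y+v)\le\tilde P(y)+\nabla\tilde P(y)^Tv+\frac{\|v\|\,|v|}{2\sigma}.
$$

*Proof.* The function $\nabla P(\cdot)^Tv$ is defined almost everywhere and is bounded in absolute value by $\|v\|$. For $\tau\ge0$, the densities of $y+\tau v+\sigma G$ and $y+\sigma G$ are at $L^1$ distance at most $\tau|v|/\sigma$, by Pinsker's inequality. Therefore

$$
(\nabla\tilde P(y+\tau v)-\nabla\tilde P(y))^Tv\le \tau\|v\|\,|v|/\sigma .
$$

Integrate over $\tau\in[0,1]$. ∎

**Proposition 2.** For all $y,z\in\mathbb R^n$,

$$
\tilde P(y)+\nabla\tilde P(y)^T(z-y)\le L(z,\pi^\circ(y))+\sigma w .
$$

*Proof.* Put $y'=y+\sigma G$. Almost surely $P$ is differentiable at $y'$. The convex function $L(\cdot,\pi(y'))$ lies below $P$ and touches it at $y'$, so its only subgradient there is $\nabla P(y')$. Thus

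$$
P(y')+\nabla P(y')^T(z-y)\le L(z+\sigma G,\pi(y'))\le L(z,\pi(y'))+\sigma\|G\|.
$$

Take expectations and use the concavity of $L(z,\cdot)$. ∎

### 3.2 The basic algorithm

Let $\gamma_t=2/(t+1)$ and $A_t=t(t+1)/2$. Given points $z_0,z_1,\ldots\in Y$, put $\bar y_0=z_0$ and

$$
y_t=(1-\gamma_t)\bar y_{t-1}+\gamma_tz_{t-1},\qquad
\bar y_t=(1-\gamma_t)\bar y_{t-1}+\gamma_tz_t .\tag{1}
$$

Write $\pi_t^\circ=\pi^\circ(y_t)$. Table 1 specifies how the points $z_t$ are chosen.

**Table 1. The basic randomized cross decomposition algorithm**

> **Initialization.** Choose $z_0\in Y$, $\sigma>0$, a sample size $k$ and an iteration count $T$.
>
> **Iteration** $t=1,\ldots,T$.
>
> (1.a) Compute $y_t$ from (1).
>
> (1.b) Solve (BP) at $y_t+\sigma G_1,\ldots,y_t+\sigma G_k$, with fresh independent standard Gaussian vectors. Let $\pi_t$ be the mean of the $k$ multipliers.
>
> (1.c) Solve (LS) at $\pi_t$, and let $z_t$ be its solution.
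>
> (1.d) Compute $\bar y_t$ from (1).
>
> **Output.** Return $\bar y_T$ and $\bar\pi_T=A_T^{-1}\sum_{t=1}^Tt\,\pi_t$.

**Proposition 3.** For every sequence $z_0,\ldots,z_T\in Y$,

$$
A_TP(\bar y_T)\le\sum_{t=1}^T\Big[t\,L(z_t,\pi_t^\circ)+\frac2\sigma|z_t-z_{t-1}|\Big]+A_T\sigma w .\tag{2}
$$

*Proof.* Let $\ell_t$ be the tangent of $\tilde P$ at $y_t$. We have $\bar y_t-y_t=\gamma_t(z_t-z_{t-1})$ and $\|z_t-z_{t-1}\|\le2$. Proposition 1 and $\ell_t\le\tilde P$ give

$$
\tilde P(\bar y_t)\le(1-\gamma_t)\tilde P(\bar y_{t-1})+\gamma_t\ell_t(z_t)+\gamma_t^2|z_t-z_{t-1}|/\sigma .
$$

Multiply by $A_t$, noting that $A_t(1-\gamma_t)=A_{t-1}$, $A_t\gamma_t=t$ and $A_t\gamma_t^2\le2$. Bound $\ell_t(z_t)$ by Proposition 2, sum over $t$, and use $P\le\tilde P$. ∎

Suppose that the multiplier norm is the maximum norm. Given the past, each coordinate of $\pi_t$ is a mean of $k$ independent variables in $[-1,1]$. By Hoeffding's lemma its deviation is sub-Gaussian with variance parameter $1/k$. The standard bound for a maximum of sub-Gaussian variables gives

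$$
\mathbb E\|\pi_t-\pi_t^\circ\|\le\sqrt{2\ln(2m)/k}\le\epsilon/2
\quad\text{for}\quad k=\lceil8\ln(2m)/\epsilon^2\rceil .\tag{3}
$$

**Theorem 1.** Let Assumptions 1 and 2 hold with the maximum norm on the multipliers. Take $k$ as in (3), $\sigma=\epsilon/(4w)$ and $T=\lceil64Rw/\epsilon^2\rceil$. Then the algorithm in Table 1 satisfies

$$
\mathbb E\,[P(\bar y_T)-D(\bar\pi_T)]\le\epsilon .
$$

In box geometry, $T=O(\sqrt{n\log(2n)}\,\epsilon^{-2})$.

*Proof.* Assumption 2(b) and step (1.c) give

$$
L(z_t,\pi_t^\circ)\le D(\pi_t)+\|\pi_t-\pi_t^\circ\|.
$$

Insert this in (2). The function $D$ is concave, $|z_t-z_{t-1}|\le R$, and $A_T\ge T^2/2$. With (3), the expected gap is at most

$$
\frac\epsilon2+\frac{4R}{\sigma T}+\sigma w\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4 .\qquad∎
$$

**Remark 1.** Theorem 1 does not require $Y$ to be convex. In general $\bar y_T\in\operatorname{conv}Y$, so

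$$
D(\bar\pi_T)\le P^*,\qquad \mathbb E\,D(\bar\pi_T)\ge\min_{y\in\operatorname{conv}Y}P(y)-\epsilon .
$$

If $Y$ is convex, then $\bar y_T$ is feasible and the gap is nonnegative. A run with tolerance $\epsilon/4$ then has gap at most $\epsilon$ with probability at least $3/4$.

## 4 Enhancements to randomized cross decomposition

Two features limit the basic method. Consecutive Lagrangian solutions may be far apart, which makes the second term in (2) large. Also, in a general norm a small sample need not estimate the mean multiplier. We treat these in turn. Throughout this section $Y$ is convex, unless stated otherwise.

### 4.1 The proximal Lagrangian subproblem

Put $\rho=2\sqrt T/(\sigma R)$. In step (1.c), replace (LS) by

$$
\min_{z\in Y}\ L(z,\pi)+\frac{\rho}{2t}|z-z_{t-1}|^2 .\tag{PLS}
$$

The added term is separable. By strong convexity, the solution $z^+$ satisfies

$$
tL(z^+,\pi)\le tL(z,\pi)+\frac\rho2\big(|z-z_{t-1}|^2-|z-z^+|^2-|z^+-z_{t-1}|^2\big)
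\quad\forall z\in Y.\tag{4}
$$

**Proposition 4.** Suppose that $z_t\in Y$, $\pi_t\in\Pi$ and $\theta_t\in\mathbb R$ satisfy, for all $t$ and all $z\in Y$,

$$
tL(z_t,\pi_t^\circ)\le tL(z,\pi_t)+t\theta_t+\frac\rho2\big(|z-z_{t-1}|^2-|z-z_t|^2-|z_t-z_{t-1}|^2\big).\tag{5}
$$

Then

$$
P(\bar y_T)-D(\bar\pi_T)\le\sigma w+\frac{4R}{\sigma T^{3/2}}+\frac1{A_T}\sum_{t=1}^Tt\theta_t .\tag{6}
$$

*Proof.* Insert (5) in (2). For every $r\ge0$,

$$
\frac{2r}{\sigma}-\frac{\rho r^2}{2}\le\frac{2}{\rho\sigma^2}.
$$

Apply this with $r=|z_t-z_{t-1}|$. The other squared distances telescope. All the distance terms together are therefore at most

$$
\frac{\rho R^2}{2}+\frac{2T}{\rho\sigma^2}=\frac{2R\sqrt T}{\sigma}.
$$

Concavity gives $\sum_ttL(z,\pi_t)\le A_TL(z,\bar\pi_T)$. Minimize over $z\in Y$ and divide by $A_T\ge T^2/2$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, with $Y$ convex and the maximum norm on the multipliers. Take $k$ as in (3), $\sigma=\epsilon/(4w)$ and

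$$
T=\big\lceil(64Rw/\epsilon^2)^{2/3}\big\rceil .
$$

Then the algorithm in Table 1, with (PLS) in place of (LS), satisfies $\mathbb E[P(\bar y_T)-D(\bar\pi_T)]\le\epsilon$. In box geometry it performs

$$
T=O\big((n\log(2n))^{1/3}\epsilon^{-4/3}\big)
$$

iterations. Each has one Lagrangian subproblem and $O(\epsilon^{-2}\log(2m))$ Benders subproblems.

*Proof.* By (4) and Assumption 2(b), inequality (5) holds with $\theta_t=\|\pi_t-\pi_t^\circ\|$. The expectations of the three terms in (6) are at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$. ∎

For a multiscenario problem, only the dimensions of one scenario matter. Let $y=(x_0,y_1,\ldots,y_s)$, and write $y^{[\omega]}=(x_0,y_\omega)$ for the complicating variables of scenario $\omega$. Suppose that

$$
\Pi=\prod_\omega\Pi_\omega,\qquad L(y,\pi)=\sum_\omega p_\omega L_\omega(y^{[\omega]},\pi_\omega),
$$

where the $p_\omega$ are positive and sum to one.

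**Corollary 1.** Suppose that each $L_\omega$ satisfies Assumptions 1 and 2 in box geometry, on the corresponding projection of $Y$, with $y^{[\omega]}\in\mathbb R^n$ and $\pi_\omega\in\mathbb R^m$. Then Theorem 1 holds with these values of $n$ and $m$, for every $s$ and without convexity of $Y$. For convex $Y$, so does Theorem 2, if (PLS) uses the norm $|v|_p^2=\sum_\omega p_\omega|v^{[\omega]}|^2$.

*Proof.* The Benders subproblem separates by scenario. Apply (2) to each $L_\omega$, multiply by $p_\omega$ and add. Since $\sum_\omega p_\omega|v^{[\omega]}|\le|v|_p$, we obtain (2) for $L$ with the norm $|\cdot|_p$. In that norm $Y$ has diameter at most $2\sqrt n$.

The sampling error is now $\sum_\omega p_\omega\|\pi_{t,\omega}-\pi^\circ_{t,\omega}\|$, and it obeys (3). The rest of both proofs is unchanged. ∎

**Remark 2.** The problem of Ogbe and Li [21] has this form when its constraints are softened and its nonanticipativity constraints are dualized. Subproblems (BP) and (LS) then correspond to their BPP and LS, and both separate by scenario. The bound in Remark 1 is the value of their primal master problem PMP for the softened model, with the first-stage set also convexified. It is reached in expectation, up to $\epsilon$, without a master problem.

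### 4.2 The enhanced method for arbitrary norms

John's theorem [15] states that every norm on $\mathbb R^n$ satisfies $\|v\|\le|v|\le\sqrt n\,\|v\|$ after a linear change of coordinates. We use such coordinates in both spaces. Then we may take $R=2\sqrt n$ and $w=\sqrt n$. Moreover, $|\pi|^2\le m$ on $\Pi$, and every reported supergradient has $|h|\le1$.

Replace (BP) by

$$
P_\mu(y)=\max_{\pi\in\Pi}\ L(y,\pi)-\frac\mu2|\pi|^2,\qquad \mu=\frac{\epsilon}{2m}.\tag{RBP}
$$

Then $P\le P_\mu+\epsilon/4$. In this subsection, $\pi(y)$ is the unique solution of (RBP), and $\pi^\circ(y)=\mathbb E\,\pi(y+\sigma G)$.

The algorithm in Table 2 tracks $\pi_t^\circ$ with both subproblems. Benders subproblems estimate its change from one iteration to the next. Lagrangian subproblems then remove the part of the error that affects their solutions.

**Table 2. The enhanced algorithm**

> **Initialization.** Choose $z_0\in Y$. Set $\sigma=\epsilon/(4\sqrt n)$, $\pi_{0,k+1}=0$, and
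> $$T=\big\lceil(128n/\epsilon^2)^{2/3}\big\rceil,\qquad k=\Big\lceil32\sqrt{m(1+\ln T)/(\epsilon^3T)}\Big\rceil .$$
>
> **Iteration** $t=1,\ldots,T$.
>
> (1.a) Compute $y_t$ from (1), and draw fresh independent standard Gaussian vectors $G_1,\ldots,G_k$.
>
> (1.b) Use (RBP) to compute
> $$\delta_t=\frac1k\sum_{j=1}^k\big[\pi(y_t+\sigma G_j)-\pi(y_{t-1}+\sigma G_j)\big],$$
> omitting the subtracted terms when $t=1$. Let $\pi_{t,1}$ be the Euclidean projection of $\pi_{t-1,k+1}+\delta_t$ on $\Pi$.
>
> (1.c) Put $\alpha_t=\epsilon t/(4T)$. For $j=1,\ldots,k$, solve (PLS) at $\pi_{t,j}$, obtaining $z_{t,j}$ and $h_{t,j}$. Let $\pi_{t,j+1}$ be the projection of $\pi_{t,j}+\alpha_th_{t,j}$ on $\Pi$.
>
> (1.d) Put $z_t=\frac1k\sum_{j=1}^kz_{t,j}$ and $\pi_t=\frac1k\sum_{j=1}^k\pi_{t,j}$. Compute $\bar y_t$ from (1).
>
> **Output.** Return $\bar y_T$ and $\bar\pi_T=A_T^{-1}\sum_tt\,\pi_t$.

**Proposition 5.** Let $\theta_t=\frac1k\sum_{j=1}^kh_{t,j}^T(\pi_t^\circ-\pi_{t,j})$. Then $\mathbb E\sum_tt\theta_t\le\epsilon A_T/4$.

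*Proof.* Let $\pi=\pi(y)$ and $\pi'=\pi(y')$. Adding the two optimality inequalities of the strongly concave problems (RBP) gives

$$
\mu|\pi-\pi'|^2\le L(y,\pi)-L(y',\pi)+L(y',\pi')-L(y,\pi')\le2\|y-y'\|.\tag{7}
$$

For $t\ge2$, equation (1) gives

$$
\|y_t-y_{t-1}\|\le\|y_t-\bar y_{t-1}\|+\|\bar y_{t-1}-y_{t-1}\|\le2\gamma_t+2\gamma_{t-1}\le8/t .
$$

Put $\pi_0^\circ=0$. Given the earlier iterations, $\delta_t$ has mean $\pi_t^\circ-\pi_{t-1}^\circ$. Its mean squared deviation is at most $v_1=m/k$ for $t=1$. By (7), it is at most $v_t=16/(\mu kt)$ for $t\ge2$. Hence

$$
V:=\sum_{t=1}^Tv_t\le\frac{32m(1+\ln T)}{\epsilon k}.
$$

Let $e_{t,j}=|\pi_{t,j}-\pi_t^\circ|^2$, so that $e_{0,k+1}=0$. Projection on $\Pi$ does not increase the distance to $\pi_t^\circ$. Step (1.b) therefore gives

$$
\mathbb E\,e_{t,1}\le\mathbb E\,e_{t-1,k+1}+v_t .\tag{8}
$$

Step (1.c) gives $e_{t,j+1}\le e_{t,j}-2\alpha_th_{t,j}^T(\pi_t^\circ-\pi_{t,j})+\alpha_t^2$. Summing over $j$ and using $\alpha_t\le\epsilon/4$, we obtain

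$$
t\theta_t\le\frac{2T}{\epsilon k}(e_{t,1}-e_{t,k+1})+\frac{\epsilon t}{8}.
$$

Now sum over $t$ and apply (8):

$$
\frac1{A_T}\,\mathbb E\sum_tt\theta_t\le\frac{4V}{\epsilon kT}+\frac\epsilon8
\le\frac{128m(1+\ln T)}{\epsilon^2k^2T}+\frac\epsilon8\le\frac\epsilon4 .\qquad∎
$$

**Theorem 3.** Let Assumptions 1 and 2 hold for any pair of norms, with $Y$ convex. The algorithm in Table 2 satisfies $\mathbb E[P(\bar y_T)-D(\bar\pi_T)]\le\epsilon$. The number of regularized subproblems it solves is

$$
O\Big(n^{2/3}\epsilon^{-4/3}+n^{1/3}m^{1/2}\epsilon^{-13/6}\sqrt{\log(2n/\epsilon)}\Big).
$$

For $m=n$ and fixed $\epsilon$, this is $O(n^{5/6}\sqrt{\log(2n)})$.

*Proof.* Propositions 1–3 use only Assumptions 1 and 2(a), so they apply to $L-\frac\mu2|\pi|^2$. This function is at most $L$. Thus (2) holds with $P_\mu$ on the left and $L$ on the right, and Proposition 4 holds with $P_\mu$ in place of $P$.

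Convexity in $z$ and the supergradient inequality give

$$
L(z_t,\pi_t^\circ)\le\frac1k\sum_jL(z_{t,j},\pi_{t,j})+\theta_t .
$$

Apply (4) to each pair $(z_{t,j},\pi_{t,j})$ and average over $j$. Concavity of $L(z,\cdot)$ and convexity of the squared norm yield (5).

By Proposition 5 and the choice of $\sigma$ and $T$, each term on the right of (6) has expectation at most $\epsilon/4$. Passing from $P_\mu$ to $P$ adds at most $\epsilon/4$. The algorithm solves at most $3kT$ subproblems, which gives the stated count. ∎

## 5 Case studies

The three case studies are worst-case families of linear programs. In each, $m=n$, $Y=\Pi=[-1,1]^n$, and Assumptions 1 and 2 hold in box geometry. Each instance contains a hidden sign $b\in\{-1,1\}$ that determines its optimal value. We bound the number of subproblems needed to learn $b$.

### 5.1 Case study A: one kind of subproblem

**Theorem 4** (compare [19, 4]). Let $\epsilon<1/4$. A randomized method that uses only Benders subproblems needs at least $n/6$ of them to $\epsilon$-solve all such linear programs. The same holds for a method that uses only Lagrangian subproblems. Regularization is allowed in both statements.

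*Proof.* Take independent uniform signs $a_1,\ldots,a_n,b$, and let

$$
L(y,\pi)=\max\big\{b/4,\ \max_i(\tfrac12-a_iy_i)\big\}.
$$

The optimal value is $b/4$. Since $L$ does not depend on $\pi$, the multiplier can be chosen independently of the signs.

To answer (BP) at $y$, scan the coordinates in order of decreasing $|y_i|$, and stop at the first one with $a_iy_i\le0$. Its affine piece attains the maximum and supplies the cut. The sign $b$ is needed only if the scan never stops, in which case all $n$ signs $a_i$ have been inspected.

Each newly inspected sign stops the scan with conditional probability at least $1/2$. So $Q$ queries inspect at most $2Q$ distinct signs in expectation, and $b$ is needed with probability at most $2Q/n$. When $b$ is not needed, the output is the same for both values of $b$. The success probability is therefore at most $1/2+Q/n$, which forces $Q\ge n/6$.

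For Lagrangian subproblems, use $L=\min\{b/4,\min_i(a_i\pi_i-\frac12)\}$ in the same way. ∎

### 5.2 Case study B: deterministic cross decomposition

**Theorem 5.** Let $\epsilon<1/4$. A deterministic method that uses both classical subproblems needs more than $n$ of them to $\epsilon$-solve all such linear programs.

*Proof.* Let $p_1(y),\ldots,p_n(y)$ be the coordinates of $y$, in a hidden order and with hidden signs. Define $q_1(\pi),\ldots,q_n(\pi)$ in the same way, and put $p_0=q_0=1$. Let $L(y,\pi)$ be the value of the matrix game with entries

$$
M_{ji}-p_i(y)+q_j(\pi),\qquad 0\le i,j\le n ,
$$

in which the player choosing row $j$ minimizes. Here $M_{ji}=\frac12\operatorname{sign}(j-i)$, except that $M_{00}=b/4$.

The row player's linear program has the form that defines $L$ in Section 2. The value is convex in $y$, concave in $\pi$, and 1-Lipschitz in each. Using column 0 and row 0 gives

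$$
\min\big\{b/4,\ \min_{j\ge1}(q_j-\tfrac12)\big\}\le L\le\max\big\{b/4,\ \max_{i\ge1}(\tfrac12-p_i)\big\}.\tag{9}
$$

Taking all $p_i=1$ and all $q_j=1$ shows that $P^*=b/4$.

Let $\pi^{(i)}$ be the point with $q_j=1$ for $j\le i$ and $q_j=0$ for $j>i$. Define $y^{(j)}$ likewise. For $i,j\ge1$, using column $i$ and row $j$ gives

$$
L(y,\pi^{(i)})\ge\tfrac12-p_i(y),\qquad L(y^{(j)},\pi)\le q_j(\pi)-\tfrac12 .\tag{10}
$$

Suppose that $i\ge1$ is the first index minimizing $p_i(y)$, and that $p_i(y)\le0$. By (9) and (10), the value $\frac12-p_i(y)$, the multiplier $\pi^{(i)}$ and the slope $-\nabla p_i$ form a correct report for (BP). This report depends only on $p_1,q_1,\ldots,p_i,q_i$. The analogous statement holds for (LS).

Construct the instance while the method runs. If query $t\le n$ is (BP) at $y$, choose an unused coordinate of largest absolute value. Let it define $p_t$, with the sign that makes $p_t(y)\le0$. Choose $q_t$ from any unused coordinate. For a Lagrangian query, exchange the roles of $p$ and $q$.

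Whatever is chosen later, $p_i(y)\ge p_t(y)$ for all $i>t$. The report is thus determined by the choices already made, and it does not involve $b$. After $n$ queries both values of $b$ remain possible. ∎

Theorem 5 covers every deterministic rule for switching between the two classical subproblems and master problems built from their cuts. It does not cover additional subproblems that access the data directly, such as the restricted primal master problem of [21].

### 5.3 Case study C: randomized cross decomposition

We now allow each subproblem to contain any continuous separable convex term chosen by the method. Benders trial points must lie in $[-2,2]^n$. Put

$$
Q=\Big\lfloor\tfrac1{24}(n/\ln n)^{1/3}\Big\rfloor,\qquad N=2Q,\qquad \ell=\lfloor n/N\rfloor,\qquad \eta=\frac1{10N},
$$

and assume $Q\ge1$.

Take $N$ disjoint blocks $y^1,\ldots,y^N$ of $\ell$ coordinates of $y$, and likewise for $\pi$. With independent uniform sign vectors $a^i,c^i\in\{-1,1\}^\ell$, define

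$$
p_i(y)=(a^i)^Ty^i/\ell,\qquad q_j(\pi)=(c^j)^T\pi^j/\ell .
$$

For levels $i,j\in\{0,\ldots,N\}$ let

$$
M(i,j)=\operatorname{sign}(j-i)+\frac{i-j}{2N},\qquad\text{except that } M(N,N)=b/4 .
$$

The minimizing player chooses $i$ and the maximizing player chooses $j$. The higher level wins, but each level carries a small cost. Note that $|M|\le1$.

For distributions $\lambda,\nu$ on the levels, write $M(\lambda,\nu)$ for the expected payoff and $\lambda_{\ge i},\nu_{\ge j}$ for the tail probabilities. Define

$$
\Phi(\lambda,y)=\max_{1\le i\le N}(\lambda_{\ge i}-p_i(y)-\eta)_+,\qquad
\Psi(\nu,\pi)=\max_{1\le j\le N}(\nu_{\ge j}-q_j(\pi)-\eta)_+,
$$

$$
K(y,\pi)=\min_\lambda\max_\nu\big[M(\lambda,\nu)+3\Phi(\lambda,y)-3\Psi(\nu,\pi)\big],\qquad L=K/3 .
$$

A player is thus penalized for using a level without matching the hidden signs up to that level.

The minimum and maximum can be exchanged. It follows that $L$ is convex in $y$, concave in $\pi$, and 1-Lipschitz in each. It also comes from a linear program of the form (P), because

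$$
\max_\nu[M(\lambda,\nu)-3\Psi]=\min_{\kappa\ge0,\ \sum\kappa_j\le3}\Big\{\sum_{j=1}^N\kappa_j(q_j(\pi)+\eta)+\max_{0\le r\le N}\Big[M(\lambda,r)-\sum_{j=1}^r\kappa_j\Big]\Big\}.
$$

If all $p_i=1$, the minimizing player can use level $N$ without penalty, which gives $K\le b/4$. If all $q_j=1$, the same argument gives $K\ge b/4$. Hence $P^*=b/12$.

For $1\le t\le N-1$, define $K_t$ like $K$, with the following restrictions: $\lambda$ and $\Phi$ use only levels up to $t$, while $\nu$ and $\Psi$ use only levels up to $t+1$. The function $K_t$ is convex–concave. It involves neither $b$ nor any block beyond $t+1$.

**Proposition 6.** Suppose that $|q_j(\pi)|\le\eta$ for all $j\ge t$. Then $K(y,\pi)\ge K_t(y,\pi)$ for every $y$. Equality holds if $p_i(y)\ge-\eta$ for all $i>t$.

*Proof.* First we show that, for every $\lambda$, a maximizing $\nu$ has $\nu_{\ge t}\le2\eta$. Suppose that $r=\nu_{\ge t}-2\eta>0$. Then $\Psi\ge r$. Move the topmost mass $r$ of $\nu$ to level 0, so that the tails become $(\nu_{\ge j}-r)_+$ for $j\ge1$. This changes $M(\lambda,\nu)$ by at most $2r$.

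If $\nu_{\ge j}\ge r$, the expression $\nu_{\ge j}-q_j-\eta$ falls by $r$. Otherwise $j>t$, and its new value is $-q_j-\eta\le0$. Thus $\Psi$ falls by at least $r$, and the objective rises by at least $r$. This proves the claim.

Next, let $\nu_{\ge t}\le2\eta$ and $i>t$. The difference $M(i,j)-M(t,j)$ is at least $1/(2N)$ for $j<t$, and at least $-2$ for every $j$. Therefore

$$
M(i,\nu)-M(t,\nu)\ge\frac{1-2\eta}{2N}-4\eta\ge0 .
$$

Moving the mass of $\lambda$ above level $t$ down to $t$ does not increase $\Phi$ either. So $\lambda$ can be restricted to levels at most $t$.

Against such a $\lambda$, moving the mass of $\nu$ above $t+1$ down to $t+1$ does not decrease $M$ and does not increase $\Psi$. So $\nu$ can be restricted to levels at most $t+1$. The terms of $\Psi$ with $j>t+1$ then vanish.

The only remaining difference from $K_t$ consists of the terms $(-p_i(y)-\eta)_+$ of $\Phi$ with $i>t$. Omitting them cannot increase the value, and they vanish under the stated condition. ∎

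Exchanging the players negates $M$ and replaces $b$ by $-b$. Proposition 6 therefore has a symmetric version for Benders subproblems.

**Theorem 6.** Let $\epsilon<1/12$. Consider a randomized method that uses both subproblems, with continuous separable convex terms and with Benders trial points in $[-2,2]^n$. It needs more than $\lfloor\frac1{24}(n/\ln n)^{1/3}\rfloor$ subproblems to $\epsilon$-solve all such linear programs.

*Proof.* Consider a Lagrangian query at $\pi$ with separable term $f$. Let $\hat z$ be the least-norm minimizer of $f$ on $Y$. Call $t\in\{1,\ldots,N-1\}$ *admissible* if

$$
|q_j(\pi)|<\eta\quad\text{and}\quad|p_j(\hat z)|<\eta\qquad\text{for all } j\ge t .
$$

For an admissible $t$, choose a minimizer $z$ of $K_t(\cdot,\pi)/3+f$ on $Y$ that agrees with $\hat z$ outside the first $t$ blocks. By Proposition 6, this $z$ solves the true subproblem, with the same value.

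The inequalities above are strict, so $K(z,\cdot)=K_t(z,\cdot)$ near $\pi$. These two concave functions therefore have the same supergradients at $\pi$. A complete report can thus be computed from $K_t$ by a fixed rule.

Let the solver use the least admissible $t$ when one exists, and give any correct report otherwise. Treat Benders queries symmetrically.

Choose $b$ uniformly, and fix the random bits of the method. Define an auxiliary run in which query $r\le Q$ is answered as if the admissibility inequalities held for all $j\ge2r-1$. That answer uses only the sign vectors of blocks up to $2r$. By induction, query $r$ is independent of the blocks from $2r-1$ onward. The output of the auxiliary run is independent of $b$.

For a fixed vector in $[-2,2]^n$, Hoeffding's inequality bounds the probability that one block violates its inequality by

$$
2e^{-\ell\eta^2/8}\le2e^{-n/(1600N^3)}\le2/n .
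$$

There are at most $2NQ=N^2$ inequalities to check. They all hold except with probability $2N^2/n<1/6$, and when they hold the real run equals the auxiliary run. The success probability after $Q$ queries is therefore less than $1/2+1/6$. ∎

### 5.4 Results and discussion

**Corollary 2.** Fix $\epsilon<1/12$. Consider problems satisfying Assumptions 1 and 2 in box geometry, with $m=n$ and $Y$ convex. Allow continuous separable convex terms in the subproblems, and Benders trial points in $[-2,2]^n$. The worst-case number of subproblems needed to $\epsilon$-solve these problems is $\tilde\Theta(n^{1/3})$ when both kinds are available. It is $\Omega(n)$ when only one kind is available.

*Proof.* The lower bounds are Theorems 4 and 6. For the upper bound, run the method of Theorem 2 with tolerance $\epsilon/4$, and output $D(\bar\pi_T)$. By Markov's inequality it succeeds with probability at least $3/4$.

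Abort the run if a trial point leaves $[-2,2]^n$. Since $y_t\in[-1,1]^n$ and $\sigma\le1/(4\sqrt{2\ln(2n)})$, each trial point does so with probability at most $(2n)^{-15}$. For large $n$, the success probability remains above $2/3$. ∎

Theorems 4 and 5 show that the sublinear bound of Theorem 1 needs all three of its ingredients. Removing the Benders subproblem, the Lagrangian subproblem or the randomization restores a linear lower bound.

## 6 Concluding remarks

Under Assumptions 1 and 2, and at fixed relative accuracy, cross decomposition has a worst-case advantage that no master problem built from one kind of cut can reproduce. In box geometry the exponent falls from $1$ to at most $1/2$ with classical subproblems. It falls to exactly $1/3$ in the model of Corollary 2. With quadratic terms it is at most $5/6$ for every pair of norms.

The results have three limitations. First, the bounds are polynomial in $1/\epsilon$, whereas cutting-plane bounds are logarithmic in $1/\epsilon$ [19]. The advantage therefore concerns large dimension and moderate accuracy, and we make no claim about running times on practical instances. Second, only subproblems are counted. The quadratic terms of Theorem 3 need not be separable in the original coordinates. Third, for nonconvex $Y$ the basic method supplies a relaxation bound. Closing the remaining gap still requires another mechanism, such as branching or a nonconvex master problem as in [21].

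Two exponents remain open. For randomized methods with classical subproblems and bounded trial points, the exponent in box geometry lies between $1/3$ and $1/2$. For arbitrary norms, we do not know whether $5/6$ can be reduced. The basic method is related to the conditional gradient method [9], and improving its exponent may require using the Benders cuts, which both of our algorithms discard.
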